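\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\gap}{\mathcal{R}_{\mathcal{B}}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}

\title{Bounding the Generalization Gap of Decentralized\\
Flocking Controllers by Rounding Their Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized flocking controllers can be learned from finitely many
demonstrations of an expert, and their value depends on how well they imitate
the expert on new flock states. Transue and Wang bounded the generalization gap
of equivariant and non-equivariant graph neural network controllers using
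Rademacher complexity, an entropy integral, and covering numbers of matrices.
We prove their bound in about one page by rounding the weights toward zero and
applying Hoeffding's inequality. For a loss normalization constant $C\ge1$, the
range their proof treats, our argument lowers the leading constant from $48$ to
$\sqrt2$ and applies to all weights simultaneously, with no prior bound on
their norms. For weights fixed in advance we obtain the inequality for every
$C>0$ at which it is defined, and we show that for trained weights some
restriction on $C$ is necessary.
\end{abstract}

\section{Introduction}

A large robot swarm must coordinate through messages between nearby agents. In
\cite{tolstaya}, Tolstaya et al.\ obtain a controller of this kind by training
a time-delayed aggregation graph neural network (TDAGNN) to imitate the
centralized flocking controller of \cite{tanner}. In \cite{transue}, Transue
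and Wang introduce a rotation equivariant version, ETDAGNN. Their main theorem
bounds the generalization gap of both architectures in terms of the width, the
depth, and the logarithms of the weight norms.

A proof of such a bound for a trained controller has to settle three questions:
(1) How large is the gap of one fixed controller? (2) How can a continuum of
controllers be reduced to a discrete set? (3) How can the bound depend on norms
that are known only after training?

The proof in \cite{transue} follows Karczewski et al.\ \cite{karczewski}. It
answers questions (1) and (2) by passing from the gap to Rademacher complexity
\cite{mohri}, then to an entropy integral \cite{bartlett}, and then to covering
numbers of balls of matrices \cite{chen}. It leaves question (3) aside, since
the radii of the balls are fixed before the sample is drawn. In \cite{long},
Long and Sedghi answer all three questions for convolutional networks. They
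exchange one layer at a time to show that the loss is Lipschitz in the weights
(see also \cite{neyshabur}), invoke an empirical process inequality, and finish
with a model selection argument.

The most elementary arguments we know apply Hoeffding's inequality on a net of
a bounded parameter set; see Beck et al.\ \cite{beck} and Petersen and Zech
\cite[Chapter~14]{petersen}. Producing the finite set by rounding is the
discretization trick of \cite{shalev}, which Arora et al.\ \cite{arora} use for
deep networks. Question (3) is then customarily answered by a second union
bound, over a scale of norm constraints \cite{bartlett,golowich}. Weighted
union bounds over countable classes are known as Occam bounds
\cite{blumer,mcallester}. We borrow the layer exchange, the rounding, and the
Occam bound from these works, and arrange them so that questions (2) and (3)
are answered in a single step.

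\section{Our contributions}

Our proof uses one sequence of grids, in which \textbf{the same integer sets
both the precision and the range of the weights}. Every controller is close to
a point of one of these grids, so no class of controllers with bounded norms
has to be analyzed. The results are the following:
\begin{itemize}
\item We prove the generalization bound of \cite{transue} from one rounding
lemma and Hoeffding's inequality. No other result is quoted.
\item The same proof improves the constants, covers weights that depend on the
sample, and needs no bound on the expert's accelerations.
\item We show that, for weights that depend on the sample, the bound of
\cite{transue} fails when the loss normalization constant is very small, and we
give a bound that is valid for every value of this constant.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:bg} describes the controllers and the loss.
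Section~\ref{sec:gen} states the bounds and compares our argument with earlier
ones. Appendix~\ref{app} contains the proofs; the whole proof of the main bound
is in Appendix~\ref{app:gap}.

\section{Background}\label{sec:bg}

Throughout, $\norm{\cdot}$ is the Frobenius norm, which for vectors is the
Euclidean norm. It satisfies $\norm{xW}\le\norm{x}\norm{W}$.

\subsection{Flocking controllers as MLPs}

Each of $N$ agents aggregates the messages it receives, by a rule without
trainable weights, and applies a shared convolutional network to compute its
acceleration. The bound of \cite{transue} is stated for the representation of
this network as a multilayer perceptron (MLP).

\begin{definition}[MLP representation]\label{def:mlp}
Fix $L\ge1$ and compatible shapes for matrices $W=(W_1,\dots,W_L)$, each with
at most $d$ rows and at most $d$ columns. The network is
\[
\Phi(x;W)=\sigma_L\bigl(\cdots\sigma_2(\sigma_1(xW_1)W_2)\cdots W_L\bigr),
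\]
where the activations $\sigma_\ell$ are fixed, vanish at $0$, and are
$K$-Lipschitz for some $K\ge1$.
\end{definition}

The input $x$ has one row for TDAGNN and its non-equivariant variants, and two
rows for ETDAGNN. Appendix~\ref{app:prelim} checks that all the controllers of
\cite{transue} have this form.

\subsection{Training data and loss function}

A datum $z=(x_i,a_i)_{i=1}^N$ lists the MLP input $x_i$ and the expert's
acceleration $a_i$ for every agent. In \cite{transue}, the distribution $P$ of
$z$ comes from fast-forward behavior cloning, in which each datum is recorded
after running the expert from a fresh random initial condition. We allow any
$P$ with the following property.

\begin{assumption}[Bounded inputs]\label{ass}
For some $\beta\ge1$, we have $\max_i\norm{x_i}\le\beta$ on the support of $P$.
\end{assumption}

Transue and Wang also assume $\norm{a_i}\le\beta$, which we do not use. Given
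$C>0$ and a trainable scalar $w\in[0,\sqrt C]$, they assign to $z$ the score
\[
g(z)=w^2+\frac1N\sum_{i=1}^N\norm{a_i-\Phi(x_i;W)}^2
\]
and the loss $\min\{1,g(z)/C\}$. With $s=w^2/C$ and $\theta=(W,s)$, this loss is
\begin{equation}\label{eq:loss}
h_\theta(z)=\min\{1,\,s+r_W(z)^2\},\qquad
r_W(z)=\Bigl(\frac1{CN}\sum_{i=1}^N\norm{a_i-\Phi(x_i;W)}^2\Bigr)^{1/2}.
\end{equation}
Let $\Theta$ be the set of all $\theta$ with $s\in[0,1]$ and arbitrary real
matrices of the given shapes. The number $p$ of coordinates of $\theta$
satisfies $2\le p\le(L+1)d^2$.

\section{Generalization analysis}\label{sec:gen}

\subsection{Generalization gap}

\begin{definition}[Generalization gap]
For a batch $\mathcal B=(z_1,\dots,z_m)$ of independent samples from $P$, the
\emph{generalization gap} of $\theta$ is
\[
\gap(\theta)=\bE_{z\sim P}[h_\theta(z)]-\frac1m\sum_{b=1}^m h_\theta(z_b).
\]
\end{definition}

Since $0\le h_\theta\le1$, the following classical inequality answers
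question (1).

\begin{theorem}[Hoeffding's inequality \cite{hoeffding}]\label{thm:hoeffding}
If $Y_1,\dots,Y_m$ are independent random variables in $[0,1]$ with common mean
$\mu$, then $\Pr\bigl(\mu-\frac1m\sum_bY_b>t\bigr)\le e^{-2mt^2}$ for all $t>0$.
\end{theorem}

\subsection{Bounding the generalization gap}

From now on Assumption~\ref{ass} is in force and $0<\delta<1$; for
$\delta\ge1$ there is nothing to prove. Put
\[
\Pi(\theta)=\prod_{\ell=1}^L\max\{1,\norm{W_\ell}\},\qquad
\Lambda(\theta)=\Bigl(1+\frac{2Ld\beta K^L}{\sqrt C}\Bigr)\Pi(\theta).
\]
Rounding gives the next bound directly.

\begin{theorem}[Rounding bound]\label{thm:rounding}
Let $C>0$. With probability at least $1-\delta$, every $\theta\in\Theta$
satisfies
\begin{equation}\label{eq:rounding}
\gap(\theta)\le\frac2m+\sqrt{\frac{2p\ln\lceil m\Lambda(\theta)\rceil}{m}}
+\sqrt{\frac{\ln(1/\delta)}{2m}}.
\end{equation}
\end{theorem}

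The bound of Transue and Wang follows by comparing terms. To state it, let
\[
A=10L\beta K^L\sqrt{dmC},\qquad
\Sigma(\theta)=(3L+1)\ln A+(2L+3)\sum_{\ell=1}^L\ln\max\{1,\norm{W_\ell}\}.
\]

\begin{proposition}[The Transue--Wang bound]\label{prop:main}
Consider the inequality
\begin{equation}\label{eq:main}
\gap(\theta)\le\frac8m+\frac{48d}{\sqrt m}\sqrt{\Sigma(\theta)}
+3\sqrt{\frac{\ln(2/\delta)}{2m}}.
\end{equation}
\begin{enumerate}
\item[(a)] Let $C\ge m^{-0.99}$. With probability at least $1-\delta$,
\eqref{eq:main} holds for all $\theta\in\Theta$ simultaneously. If $C\ge1$, the
constant $48$ can be replaced by $\sqrt2$.
\item[(b)] Let $C>0$ be arbitrary, and fix $\theta\in\Theta$ for which the
right side is defined, that is, $\Sigma(\theta)\ge0$. Then \eqref{eq:main}
holds with probability at least $1-\delta$.
\end{enumerate}
\end{proposition}

The statement in \cite[Section~5.4]{transue} names the weights before drawing
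the batch, and read literally it is part (b). It is applied there to trained
weights, with $C=2$, and this requires part (a), which is the substantial one.
Part (a) also gives the bound for any class with prescribed norm constraints,
because $\Sigma$ is nondecreasing in each norm.

The proof in \cite{transue} implicitly assumes $C\ge1$: it takes $\sqrt C$ as
the bound on $w$ in a lemma that requires this bound to be at least $1$. A
restriction on $C$ is in fact unavoidable in part (a), even if we discard the
weights at which the right side is undefined.

\begin{proposition}[Very small $C$]\label{prop:small}
Let $m=100$ and $\delta=1/2$. There are a TDAGNN architecture and a
fast-forward behavior cloning distribution satisfying Assumption~\ref{ass} such
that, for all sufficiently small $C$, every batch admits a controller $\theta$
with $\Sigma(\theta)=0$ that violates \eqref{eq:main}.
\end{proposition}

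The reason is that decreasing $C$ makes the loss more sensitive to the weights
but makes the right side of \eqref{eq:main} smaller.
Theorem~\ref{thm:rounding} remains valid in this regime.

\subsection{Comparison with earlier proofs}

Three choices keep the proof short.

\textbf{Clip before estimating:} The score $g$ is quadratic in the network's
output, so \cite{transue} must bound the output and the expert before it can
obtain a Lipschitz constant. The loss \eqref{eq:loss} is $2$-Lipschitz in $r_W$
everywhere, which removes these estimates.

\textbf{Round toward zero:} This rounding increases no Frobenius norm. Its
effect is therefore controlled by the norms of the given controller, without a
surrounding ball or a covering lemma for matrices.

\textbf{Tie the range to the precision:} The $q$-th grid has mesh $1/q$ and
range $(-q,q)$. Any $q$ that is large enough for accurate rounding is also
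large enough to contain the weights. One union bound thus replaces the two
stages of the usual argument, namely a uniform bound for each ball
\cite{beck,long,petersen} and a selection among balls
\cite{bartlett,golowich,long}. Symmetrization, the bounded differences
inequality, and chaining, on which the results quoted in \cite{transue} rest,
are not needed.

\section{Conclusion}

The generalization bound for TDAGNN and ETDAGNN follows from rounding the
weights and counting grid points. For $C\ge1$ the argument applies to trained
weights and has leading constant $\sqrt2$ in place of $48$. It does not use
equivariance, which affects the bound only through the sizes and norms of the
weight matrices and the constants $K$ and $\beta$.

\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}\label{app:prelim}

For completeness we check that the controllers of \cite{transue} fit
Definition~\ref{def:mlp}.

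On inputs of a fixed size, an ordinary convolutional layer is an affine map. If
the features are listed in one row and followed by constant entries equal to
$1$, the layer is right multiplication by a matrix, which also passes on the
constant entries. Each activation applies $\tanh$ or the identity to the
features and leaves the remaining entries unchanged. It is $1$-Lipschitz and
vanishes at $0$.

An equivariant layer forms linear combinations of vectors in $\bR^2$ with
scalar coefficients. If these vectors are the columns of $x$, the layer is
again $x\mapsto xW_\ell$. Each activation applies the identity or
$v\mapsto v\tanh\norm v$ to the columns, and so vanishes at $0$. It is
Lipschitz because, for $\norm u\le\norm v$, concavity of $\tanh$ on
$[0,\infty)$ gives
\[
\bigl\lVert v\tanh\norm v-u\tanh\norm u\bigr\rVert
\le\Bigl(1+\frac{\norm u}{\cosh^2\norm u}\Bigr)\norm{v-u}\le2\norm{v-u}.
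\]
Thus $K=2$ is admissible, and any smaller valid constant $K\ge1$ may be used
instead. Before its first layer, ETDAGNN rescales each column $v$ to length
$\ln(1+\norm v)$. This step has no weights and increases no norm, so we regard
it as part of the input, and Assumption~\ref{ass} holds with the same $\beta$.

\subsection{Generalization gap}\label{app:gap}

\begin{lemma}[Rounding]\label{lem}
Let $\theta\in\Theta$, let $q$ be a positive integer, and let
$\theta'=(W',s')\in\Theta$ be obtained by rounding every coordinate of $\theta$
toward zero to a multiple of $1/q$. Then
$|h_\theta(z)-h_{\theta'}(z)|\le\Lambda(\theta)/q$ on the support of $P$.
\end{lemma}

\begin{proof}
We have $\norm{W'_\ell}\le\norm{W_\ell}$ and $\norm{W_\ell-W'_\ell}\le d/q$.
Replace the matrices $W_\ell$ by $W'_\ell$ one at a time. When layer $\ell$ is
replaced, its input has norm at most $\beta\prod_{j<\ell}K\norm{W_j}$, its
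output moves by at most $Kd/q$ times this norm, and the later layers enlarge
the change by a factor of at most $\prod_{j>\ell}K\norm{W_j}$. Summing over the
$L$ replacements,
\[
\norm{\Phi(x_i;W)-\Phi(x_i;W')}\le\frac{Ld\beta K^L\,\Pi(\theta)}{q}
\qquad\text{for all }i.
\]
By the triangle inequality, $|r_W(z)-r_{W'}(z)|$ is at most the right side
divided by $\sqrt C$. For $s,r\ge0$, the function $\min\{1,s+r^2\}$ is
$1$-Lipschitz in $s$, and it is $2$-Lipschitz in $r$ because it is constant for
$r\ge1$. Hence
\[
|h_\theta(z)-h_{\theta'}(z)|
\le\frac1q+\frac{2Ld\beta K^L\,\Pi(\theta)}{q\sqrt C}
\le\frac{\Lambda(\theta)}q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
For each integer $q\ge2$, let $G_q$ consist of the points of $\Theta$ whose
coordinates are multiples of $1/q$ in $(-q,q)$. Then
$|G_q|\le(2q^2)^p\le q^{3p}$. Put
\[
t_q=\sqrt{\frac{4p\ln q+\ln(1/\delta)}{2m}}.
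\]
By Theorem~\ref{thm:hoeffding}, the probability that $\gap(\theta')>t_q$ for
some $q\ge2$ and some $\theta'\in G_q$ is at most
\[
\sum_{q\ge2}q^{3p}\cdot\delta q^{-4p}\le\delta\sum_{q\ge2}q^{-2}<\delta.
\]
Suppose that this does not happen. Given any $\theta\in\Theta$, take
$q=\lceil m\Lambda(\theta)\rceil$ and round $\theta$ to $\theta'$ as in
Lemma~\ref{lem}. Every coordinate of $\theta$ has absolute value at most
$\Pi(\theta)$, and $q>\Pi(\theta)\ge1$, so $q\ge2$ and $\theta'\in G_q$. By the
lemma, rounding changes the expected loss and the empirical loss by at most
$1/m$ each. Therefore $\gap(\theta)\le2/m+t_q$, and \eqref{eq:rounding} follows
from $\sqrt{a+b}\le\sqrt a+\sqrt b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(a) Let $k=1$ if $C\ge1$, and $k=150$ if $m^{-0.99}\le C<1$. In both cases
$A\ge1$ and $m\max\{1,C^{-1/2}\}\le(mC)^k$; in the second case $m^{3/2}$ lies
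between the two sides. Thus
\[
\lceil m\Lambda(\theta)\rceil
\le4Ld\beta K^L\,m\max\{1,C^{-1/2}\}\,\Pi(\theta)\le A^{2k}\,\Pi(\theta).
\]
Since $p\le(L+1)d^2$ and $2(L+1)\le3L+1$,
\[
p\ln\lceil m\Lambda(\theta)\rceil
\le(L+1)d^2\bigl(2k\ln A+\ln\Pi(\theta)\bigr)\le kd^2\,\Sigma(\theta).
\]
So each term of \eqref{eq:rounding} is at most the corresponding term of
\eqref{eq:main}, even with $\sqrt{2k}$ in place of $48$.

(b) Apply Theorem~\ref{thm:hoeffding} with $t=\sqrt{\ln(1/\delta)/(2m)}$, which
is less than the right side of \eqref{eq:main}.
\end{proof}

\subsection{Very small normalization constants}

This subsection is not used in the proofs above.

\begin{proof}[Proof of Proposition~\ref{prop:small}]
We use the expert and the messages of \cite{transue}, with communication radius
$1$. The expert's acceleration is a sum of relative velocities and gradients of
a pair potential that is stationary at distance $1$. A neighbor at relative
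position $y$ and relative velocity $v$ sends the message
$(v,\,y/\norm y^4,\,y/\norm y^2)\in\bR^6$.

Start two agents at rest, with relative position $u=(u_1,u_2)$ uniform on the
unit circle. The expert never moves them, so $a_1=a_2=0$. With history length
one, their features are $\pm(0,u,u)$, and Assumption~\ref{ass} holds with
$\beta=\sqrt3$ once the constant entry is appended.

Take $L=2$, $s=0$, zero biases, and $101$ hidden units. Fix $W_1$ so that the
$j$-th hidden unit of the first agent equals $\tanh(ju_1)$; then
$\norm{W_1}\ge1$. For a unit vector $c\in\bR^{101}$ and $\lambda\ge1$, let the
first output coordinate have weights $\lambda c$ and the second have weights
$0$. Then $\norm{W_2}=\lambda$, and since $\tanh$ is odd,
\[
h_\theta(z)=\min\Bigl\{1,\frac{\lambda^2}{C}f_c(u_1)^2\Bigr\},\qquad
f_c(t)=\sum_{j=1}^{101}c_j\tanh(jt).
\]
Here $\Sigma(\theta)=7\ln(A\norm{W_1}\lambda)$. Choose
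$\lambda=1/(A\norm{W_1})$, which tends to infinity as $C\to0$. For small $C$ we
then have $\lambda\ge1$ and $\Sigma(\theta)=0$, and the right side of
\eqref{eq:main} is $0.08+3\sqrt{(\ln4)/200}<1/3$.

If $j$ is the largest index with $c_j\ne0$, the meromorphic function $f_c$ has
a pole at $\pi\sqrt{-1}/(2j)$. It is therefore not identically zero, and it has
finitely many zeros in $[-1,1]$. Consequently $\bE[h_\theta]$ increases to $1$
as $C$ decreases to $0$. This expectation is continuous in $c$, so by Dini's
theorem the convergence is uniform on the unit sphere. For all small $C$, then,
$\bE[h_\theta]>1/2$ for every unit vector $c$.

Given any batch, the vanishing of $f_c$ at the $100$ sampled values of $u_1$ is
a system of $100$ homogeneous linear equations in $101$ unknowns. A unit
solution $c$ has empirical loss $0$, and hence $\gap(\theta)>1/2$.
\end{proof}

\begin{thebibliography}{99}

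\bibitem{arora}
Arora, S., Ge, R., Neyshabur, B., Zhang, Y.: Stronger generalization bounds for
deep nets via a compression approach. In: International Conference on Machine
Learning (2018). arXiv:1802.05296

\bibitem{bartlett}
Bartlett, P.L., Foster, D.J., Telgarsky, M.J.: Spectrally-normalized margin
bounds for neural networks. In: Advances in Neural Information Processing
Systems, vol.~30 (2017)

\bibitem{beck}
Beck, C., Jentzen, A., Kuckuck, B.: Full error analysis for the training of
deep neural networks (2019). arXiv:1910.00121

\bibitem{blumer}
Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Occam's razor.
Information Processing Letters \textbf{24}(6), 377--380 (1987)

\bibitem{chen}
Chen, M., Li, X., Zhao, T.: On generalization bounds of a family of recurrent
neural networks. Preprint (2019)

\bibitem{golowich}
Golowich, N., Rakhlin, A., Shamir, O.: Size-independent sample complexity of
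neural networks. In: Conference on Learning Theory (2018). arXiv:1712.06541

\bibitem{hoeffding}
Hoeffding, W.: Probability inequalities for sums of bounded random variables.
Journal of the American Statistical Association \textbf{58}(301), 13--30 (1963)

\bibitem{karczewski}
Karczewski, R., Souza, A.H., Garg, V.: On the generalization of equivariant
graph neural networks. In: International Conference on Machine Learning, PMLR
vol.~235, pp.~23159--23186 (2024)

\bibitem{long}
Long, P.M., Sedghi, H.: Generalization bounds for deep convolutional neural
networks. In: International Conference on Learning Representations (2020).
arXiv:1905.12600

\bibitem{mcallester}
McAllester, D.: A PAC-Bayesian tutorial with a dropout bound (2013).
arXiv:1307.2118

\bibitem{mohri}
Mohri, M., Rostamizadeh, A., Talwalkar, A.: Foundations of Machine Learning.
MIT Press (2012)

\bibitem{neyshabur}
Neyshabur, B., Bhojanapalli, S., Srebro, N.: A PAC-Bayesian approach to
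spectrally-normalized margin bounds for neural networks. In: International
Conference on Learning Representations (2018)

\bibitem{petersen}
Petersen, P., Zech, J.: Mathematical theory of deep learning (2024).
arXiv:2407.18384

\bibitem{shalev}
Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning: From Theory
to Algorithms. Cambridge University Press (2014)

\bibitem{tanner}
Tanner, H., Jadbabaie, A., Pappas, G.: Stable flocking of mobile agents. I.
Fixed topology. In: 42nd IEEE Conference on Decision and Control, vol.~2,
pp.~2010--2015 (2003)

\bibitem{tolstaya}
Tolstaya, E., Gama, F., Paulos, J., Pappas, G., Kumar, V., Ribeiro, A.:
Learning decentralized controllers for robot swarms with graph neural networks.
In: Conference on Robot Learning, PMLR vol.~100, pp.~671--682 (2020)

\bibitem{transue}
Transue, T., Wang, B.: Learning decentralized swarms using rotation equivariant
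graph neural networks (2025). arXiv:2502.17612

\end{thebibliography}

\end{document}
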